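# The Total Fiber Length of Optical Queues With a Limited Number of Recirculations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optical queues can be built from crossbar Switches and fiber Delay Lines (SDL), but signal degradation limits the number $k$ of fibers that a packet may traverse. Under this limit, the known constructions use only part of the storage in their fibers. We ask how much fiber is really needed. We consider linear compressors, linear decompressors, and 2-to-1 FIFO multiplexers of size $B$, in slotted time and without packet copying, and we allow any interconnection and any routing.

For $1\le k\le\log_2B$, we show that the minimum total fiber length is of order $B^{1+1/(2^k-1)}$, and we find the leading constant whenever $k-\log_2\log_2B\to-\infty$. The minimum length is $(1+o(1))B$ if and only if $k-\log_2\log_2B\to+\infty$. Past this threshold we find the order of the excess length, provided that no packet uses a fiber twice. For fixed $k$ and $\mu,\lambda>0$, we show that $B^{\mu+o(1)}$ fibers of total length $B^{1+\lambda+o(1)}$ suffice if and only if $\sum_{i=0}^{k-1}\min\{\mu,2^i\lambda\}\ge1$. The same criterion holds for flexible delay lines, which may reorder packets arbitrarily.

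**Index Terms.** Additive bases, fiber length, FIFO multiplexers, flexible delay lines, linear compressors, optical queues, recirculations.

## I. Introduction

A packet switch needs buffers, and an optical packet cannot be held at rest. The usual substitute is to let crossbar switches steer the packet through fibers whose delays add up to the required waiting time. This SDL approach has produced exact constructions of FIFO multiplexers [1], linear compressors and decompressors [2], flexible delay lines [3], FIFO queues [4], and priority queues [5], [6]. Each passage through a switch and a fiber weakens the signal and adds noise. Constructions with a limited number of such recirculations were therefore studied in [7]–[9].

We consider four queues in which the delay of a packet is known on arrival and lies in $\{0,1,\ldots,B\}$. We call $B$ the *size* of the queue.

- A *flexible delay line* serves all such traffic with at most one arrival and at most one departure per time slot.
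- A *linear compressor* need only serve the traffic in which a packet that arrives no later than its predecessor departs is due in the slot after that departure.
- A *linear decompressor* is the time reversal of a linear compressor.
- A *2-to-1 FIFO multiplexer* accepts up to two packets per slot and sends one per slot, in order of arrival, whenever it has any. It discards on arrival a packet whose delay would exceed $B$.

We call the last three the *basic queues*.

A construction consists of bufferless switches with no delay and $M$ fibers with positive integer delays $d_1,\ldots,d_M$. At most one packet enters a fiber in a slot, and packets are not copied. In a *$k$-construction*, each packet makes at most $k$ passes through fibers. The *total length* is $L=\sum_id_i$.

The standard routing rule for the basic queues is the $\mathcal C$-transform [1]. It starts from the delay $x$, scans $d_M,d_{M-1},\ldots,d_1$, and selects and subtracts each $d_i$ that does not exceed the current remainder. The packet visits the selected fibers in increasing order of index. Let

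$$\mathcal B_M=\{(d_1,\ldots,d_M): d_1=1,\ d_i\le d_{i+1}\le 2d_i\text{ for }1\le i<M\}.$$

For delays in $\mathcal B_M$, this rule realizes each basic queue of size $\sum_id_i$ without collisions ([1, Theorem 15], and [2, Theorem 4] with its mirror image). It then realizes every smaller size as well. For the multiplexer, one first discards the packets whose delay would be too large.

Cheng et al. [8] and Huang and Cheng [9] determined, for given $M$ and $k$, the delays that maximize the size under this rule. When $k<M$, the size is less than the total length. For example, the greedy sequence $(1,2,3,6,10,14)$ of [8] has length $36$ but size $17$ for $k=2$. For fixed $k$, the optimal sequences end with an arithmetic progression of order $B^{1/k}$ terms that reaches about $B$, so their total length is of order $B^{1+1/k}$.

In this paper, we ask how much of this waste is unavoidable. Fix one of the basic queues, and let $L^*(B,k)$ be the least total length of a $k$-construction of size $B$. The minimum is over all interconnections and all routing policies, including those that know the future arrivals. Logarithms are to base 2. We assume that $1\le k\le\log B$, since for larger $k$ even the binary delays obey the limit.

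To our knowledge, this minimum has not been determined before. The closest work concerns time slot interchangers, where particular designs have been compared by fiber length, crossbar size, and number of switching operations [10], [11]. The nonblocking two-level design of Ramamirtham and Turner [10] has length of order $B^{3/2}$. The postage stamp problem [12] is also related, but it counts the elements of an additive basis, whereas we add them up. The exponent that we obtain is familiar from selection in $k$ rounds of comparisons [13].

In Section II, we show that $L^*(B,k)$ has order $B^{1+1/(2^k-1)}$, and we give the leading constant when $k-\log\log B\to-\infty$. In Section III, we show that the utilization $B/L^*$ passes from $0$ to $1$ around $k=\log\log B$. In Section IV, we determine for fixed $k$ the exponents that the number of fibers and their total length can attain together, for all four queues. Section V concludes the paper, and the lemmas are proved in the appendices.

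## II. The Minimum Total Fiber Length

Consider first $B=2^{20}-1$ and $k=4$. We may write a delay with four digits in a mixed radix and provide one fiber for each nonzero value of each digit. This is the direct approach of [8, Section II]. Table I shows that equal radices are wasteful. The fibers for the leading digit are by far the longest, so that digit should have a small radix.

**Table I.** Three constructions with $B=2^{20}-1$ and $k=4$.

| Radices, lowest digit first | $M$ | $L$ | $B/L$ |
|---|---|---|---|
| 32, 32, 32, 32 | 124 | 16,777,200 | 0.06 |
| 128, 64, 16, 8 | 212 | 4,919,232 | 0.21 |
| 1024, 32, 8, 4 | 1064 | 3,522,048 | 0.30 |

Our first theorem shows that, for fixed $k$, a suitable choice of radices is asymptotically optimal among all constructions. Put

$$\gamma_k=1+\frac1{2^k-1},\qquad c_k=2(1-2^{-k})\,2^{-k/(2^k-1)},$$

and note that $1/2\le c_k<2$.

**Theorem 1.** *Suppose that $1\le k\le\log B$. For each basic queue,*

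$$L^*(B,k)=\Big(c_k+O\big(B^{-2^{-k}/3}\big)\Big)B^{\gamma_k}\tag{1}$$

*and $L^*(B,k)=\Theta(B^{\gamma_k})$, where all implied constants are absolute. The upper bounds are attained with the $\mathcal C$-transform.*

For $k=2,3,4$, the minimum lengths are thus about $0.945B^{4/3}$, $1.300B^{8/7}$, and $1.559B^{16/15}$ when $B$ is large.

The proof uses three lemmas. The first gives the construction.

**Lemma 2.** *Let $N\ge2$ be an integer, and let $1=\nu_0\le\nu_1\le\cdots\le\nu_k=N$ be real numbers. For $j=1,\ldots,k$ in turn, list in increasing order the positive multiples of $\lceil\nu_{j-1}\rceil$ that are less than $\lceil\nu_j\rceil$. Call the resulting sequence $d_1,\ldots,d_M$.*

*(i) The sequence lies in $\mathcal B_M$, and $N/2\le d_M<N$. The $\mathcal C$-transform represents each $0\le x<N$ with at most $k$ terms. Moreover,*

$$M\le\sum_{j=1}^k\frac{\nu_j}{\nu_{j-1}},\qquad L\le\frac12\sum_{j=1}^k\Big(\nu_j+\frac{\nu_j^2}{\nu_{j-1}}\Big).\tag{2}$$

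*(ii) If $N\ge2^k$, then the $\nu_j$ can be chosen so that*

$$L\le N+2(1-2^{-k})N\,(N/2^k)^{1/(2^k-1)}=N+c_kN^{\gamma_k}.$$

**Proof.** See Appendix A. ∎

For a set $A$ of positive integers, a *$j$-route* of $x$ is a sequence $y_1\ge\cdots\ge y_j$ in $A\cup\{0\}$ with sum $x$. We set $y_i=0$ for $i>j$. Let $\Phi_j$ be the number of integers that have a $j$-route, so that $\Phi_0=1$. Unless stated otherwise, $A$ is the set of fiber delays.

A fiber longer than $B$ is never used. In all lower bounds we delete such fibers first.

**Lemma 3.** *Every $k$-construction of size $B$ of any of the four queues, with no fiber longer than $B$, has the following properties.*

*(i) $L\ge B$.*

*(ii) Each delay is at most one more than the total length of the strictly shorter fibers. If deleting the $h$ longest fibers (all of them if $h\ge M$) leaves total length $S$, then $L+1\le2^h(S+1)$.*

*(iii) For all integers $0\le x\le B$ and $h\ge0$, there is a $k$-route of $x$ with $y_1+\cdots+y_h\le(1-2^{-h})(L+1)$. In particular, $\Phi_k>B$.*

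**Proof.** See Appendix B. ∎

The third lemma bounds the number of sums in terms of the total length. Part (iii) shows that the main term at step $j$ involves only the fibers in one range of lengths.

**Lemma 4.** *Let $A$ be a set of positive integers with sum at most $L$, where $L\ge2$, and put $\theta_j=L^{-2^{-j}}$.*

*(i) For $h\ge0$ and $T>0$, the number of integers that have a $j$-route with $\sum_{i>h}y_i\ge T$ is at most*

$$\sum_{i=h+1}^{j}(2^iL/T)^i\,\Phi_{j-i}.$$

*(ii) If $\theta_j\le1/2$, then $\Phi_j\le18L\theta_j$.*

*(iii) If $j\ge1$ and $\theta_j\le1/2$, then*

$$\Phi_j\le\sqrt{2L_j\Phi_{j-1}}+CL\theta_j^{4/3},$$

*where $C$ is an absolute constant and $L_j$ is the sum of the elements of $A$ in $[L\theta_j^{4/3},L\theta_j^{2/3})$.*

**Proof.** See Appendix C. ∎

**Proof of Theorem 1.** Put $\eta=B^{-2^{-k}}$. The upper bounds follow from Lemma 2 with $N=B+1$, because $B\le\eta B^{\gamma_k}$ and $(B+1)^{\gamma_k}=(1+O(1/B))B^{\gamma_k}$.

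The lower bound in (1) is trivial for $\eta>1/2$ if the implied constant is large enough. Suppose that $\eta\le1/2$, and consider any $k$-construction. Since $L\ge B$, we have $\theta_j\le\eta$ for all $j\le k$.

Put $f_j=\Phi_j/(L\theta_j)$ and $\ell_j=L_j/L$. As $\theta_{j-1}=\theta_j^2$, the intervals in Lemma 4(iii) are disjoint, so $\sum_j\ell_j\le1$. That lemma gives

$$f_0=1,\qquad f_j\le\sqrt{2\ell_jf_{j-1}}+C\theta_j^{1/3}.$$

Define $g_0=1$ and $g_j=\sqrt{2\ell_jg_{j-1}}$, and fix a constant $K$ with $\sqrt{2K}+C\le K$. By induction on $j$,

$$f_j\le\sqrt{2\ell_j\big(g_{j-1}+K\theta_j^{2/3}\big)}+C\theta_j^{1/3}\le g_j+K\theta_j^{1/3}.\tag{3}$$

Let $w_j=2^{j-k-1}$ and $w=\sum_{j=1}^kw_j=1-2^{-k}=1/\gamma_k$. The weighted arithmetic–geometric mean inequality and the identity $\sum_{i=1}^ki2^{-i}=2w-k2^{-k}$ give

$$g_k=\prod_{j=1}^k(2\ell_j)^{w_j}\le\prod_{j=1}^k\Big(\frac{2w_j}{w}\Big)^{w_j}=(2w)^{-w}2^{k2^{-k}}=c_k^{-w}.\tag{4}$$

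From Lemma 3(iii), (3), and (4), we obtain

$$B<\Phi_k=f_kL^w\le\big(c_k^{-w}+K\eta^{1/3}\big)L^w.$$

Since $c_k^{-w}\ge1/2$ and $1<\gamma_k\le2$, it follows that $L\ge(c_k-O(\eta^{1/3}))B^{\gamma_k}$. This proves (1).

If $\eta$ is below a small absolute constant, then (1) gives $L^*\ge B^{\gamma_k}/4$. Otherwise $B^{\gamma_k}\le B/\eta^2=O(B)$, and we use $L^*\ge B$. ∎

## III. Nearly Full Utilization Begins at $\log\log B$ Recirculations

Theorem 1 shows that $\log\log B$ recirculations bring the total length down to $O(B)$. We now estimate the excess $L-B$ beyond that point. Write

$$m=k-\log\log B,\qquad u=B/2^k,\qquad W=u\log(2u).$$

We have $1\le W\le B2^{-m}$, and $W\ge B2^{-m-1}$ when $k\le\frac12\log B$.

Call a construction *nonrepeating* if no packet uses the same fiber twice. This includes every construction in which the route depends only on the delay. Indeed, a long stream of packets with one common delay would overload a fiber that occurred twice in their route.

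**Theorem 5.** *Suppose that $B\ge2$ and $\log\log B+1\le k\le\log B$. The following hold for each basic queue, with absolute implied constants.*

*(i) There is a $k$-construction using the $\mathcal C$-transform with $L-B\le41W$.*

*(ii) Every nonrepeating $k$-construction has $L-B=\Omega(W)$.*

*(iii) Every $k$-construction has $L-B=\Omega(B2^{-m}/m^2)$.*

Together with Theorem 1, this locates the threshold for arbitrary routing.

**Corollary 6.** *Let $B\to\infty$ and $1\le k=k(B)\le\log B$. Then $B/L^*(B,k)\to0$ if and only if $m\to-\infty$, and $B/L^*(B,k)\to1$ if and only if $m\to+\infty$.*

**Proof.** The first statement follows from Theorem 1, since $2^{-m}\le(\log B)/(2^k-1)\le2^{1-m}$. If $m\to+\infty$, then Theorem 5(i) gives $L^*/B\to1$.

Conversely, suppose that $m\le m_0$ along a subsequence, where $m_0\ge1$. As $L^*$ is nonincreasing in $k$, Theorem 5(iii) with $\lceil\log\log B+m_0\rceil$ recirculations keeps $L^*/B$ away from $1$ on that subsequence. ∎

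Both lower bounds in Theorem 5 rest on one lemma. It says that if $h$ passes are spent before the remaining delay becomes small, then these passes are needed almost entirely in addition to the $\log\log L$ passes of Section II.

**Lemma 7.** *Let $A$ be a set of positive integers with sum at most $L$, where $L\ge2$. Let $h,j\ge0$ and $E\ge1$ be integers with $L\le2^{h+3}E$. If at least $E$ integers have a $j$-route with $\sum_{i>h}y_i\ge E$, then*

$$2^j\ge\frac{2^h}{15(h+1)^2}\log L.$$

**Proof.** See Appendix D. ∎

**Proof of Theorem 5.** (i) Let $k'$ be the least integer with $2^{k'}\ge\log(4u)$. Since $2\le\log(4u)\le2\log B\le2^k$, we have $1\le k'\le k$. Put $h=k-k'$ and $N=\lfloor B/2^h\rfloor+1$. Then

$$2^{k'}\le N\le2^{k'+1}u\le8W.$$

Since $2^{k'}-1\ge\log(2u)$, Lemma 2 gives a sequence of total length at most $5N$ that represents each $x<N$ with at most $k'$ terms. If $h=0$, we are done.

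Otherwise we append $h$ delays $D_1,\ldots,D_h$. Start from $D_i=2^{i-1}N$, whose sum is at least $B+1-N$. While the sum exceeds $B+1$, decrease the first of the largest entries by one. That entry exceeds $N$, because $hN\le B/2+h\le B$. Each step therefore preserves $D_1=N$ and $D_i\le D_{i+1}\le2D_i$. At the end, the combined sequence lies in $\mathcal B_M$ and

$$B+1-N\le D_1+\cdots+D_h\le B+1.$$

By induction, $D_i\le N+D_1+\cdots+D_{i-1}$. Hence a remainder below $N+D_1+\cdots+D_i$ is below $N+D_1+\cdots+D_{i-1}$ once $D_i$ has been scanned. Every $x\le B$ thus leaves a remainder below $N$ after the appended delays, and it uses at most $h+k'=k$ fibers in all. The total length is at most $5N+B+1\le B+41W$.

For the other two parts, put $E=L-B$. Lemma 3(iii) with $x=B$ and $h=k$ rules out $L=B$, since $2^k\le B$. Thus $E\ge1$. If $3E>L$, both claims are immediate, so assume that $3E\le L$. We examine the $E$ delays $x$ with $B-E<x\le B$. Each satisfies

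$$x\ge L-2E+1.\tag{5}$$

(ii) Call a fiber *long* if its delay is at least $4E$. Let $q$ be the number of long fibers, and let $S$ be the total length of the others. If $q=0$, then $S=L\ge3E$. Otherwise Lemma 3(ii) gives $S\ge4E-1\ge3E$. In both cases, that lemma also gives $2^qS\ge B/2$.

By (5), a packet with delay $x$ omits fibers of total length less than $2E$. It therefore uses all the long fibers. It also uses at most $k-q$ other fibers, and their delays add up to $x-(L-S)>S-2E$. This gives $(k-q)$-routes of $E$ distinct integers, with all terms below $4E$.

Put $h=\lfloor(S-3E)/(4E)\rfloor$. Each of these routes has $\sum_{i>h}y_i\ge S-2E-4Eh\ge E$, and $S<(4h+7)E\le2^{h+3}E$. Lemma 7, with $S$ in place of $L$, gives

$$2^{k-q}\ge\frac{2^h\log S}{15(h+1)^2}=\Omega\big((4h+7)\log S\big)=\Omega\Big(\frac SE\log S\Big).$$

Hence $E=\Omega(u\log(3E))$. In particular $u=O(E)$, so $\log(2u)=O(\log(3E))$. It follows that $E=\Omega(W)$.

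(iii) Let $h\ge0$ be the largest integer with $3E2^h\le L$. By Lemma 3(iii), each of our $E$ delays has a $k$-route with $y_1+\cdots+y_h\le L+1-3E$. By (5), this route has $\sum_{i>h}y_i\ge E$.

Since $L<6E2^h$ and $L\ge B$, Lemma 7 gives $2^h\le15(h+1)^22^m$. As $m\ge1$, this implies $h=O(m)$, and then $2^h=O(m^22^m)$. The claim follows from $E>B/(6\cdot2^h)$. ∎

## IV. The Tradeoff Between the Number and the Length of the Fibers

In Table I, length is saved by adding fibers. We now determine this tradeoff for fixed $k$. We also show that it is the same for flexible delay lines as for the basic queues.

**Theorem 8.** *Fix $k\ge1$ and $\mu,\lambda>0$, and let*

$$\sigma=\sum_{i=0}^{k-1}\min\{\mu,2^i\lambda\}.$$

*The following hold as $B\to\infty$, with implied constants depending on $k$, $\mu$, and $\lambda$.*

*(i) If $\sigma<1$, then none of the four queues has $k$-constructions with $M\le B^{\mu+o(1)}$ and $L\le B^{1+\lambda+o(1)}$.*

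*(ii) If $\sigma\ge1$, then each basic queue has a $k$-construction with $M=O(B^\mu)$ and $L=O(B^{1+\lambda})$.*

*(iii) If $\sigma\ge1$, then a flexible delay line has a $k$-construction with*

$$M\le B^\mu2^{O(\sqrt{\log B})},\qquad L\le B^{1+\lambda}2^{O(\sqrt{\log B})}.$$

*It uses one crossbar switch with the fibers in feedback. Each route is fixed deterministically on arrival, without knowledge of later packets.*

In particular, a flexible delay line can be built with total length $B^{\gamma_k+o(1)}$, or alternatively with $B^{1/k+o(1)}$ fibers. By comparison, a three-stage recursion of Clos type (see [3]) visits every scale but one twice, and so spends $2k-1$ recirculations to reach $O(B^{1/k})$ fibers.

The idea for (iii) is to treat a time as a polynomial in $X$ whose coefficients are its digits. Ordinary digit routing expands a difference of times in powers of $X$. We expand it in powers of $X-r$, and let each packet choose $r$ so as to avoid collisions.

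Expansion is a standard tool for nonblocking networks of bounded depth [14], [15]. Here the network must in addition be invariant under time shifts, and we use the multiplicity-code expanders of Kalev and Ta-Shma [16]. The next lemma is a version of their expansion theorem, and its proof follows their method. For $f\in\mathbb F_p[X]$ and $r\in\mathbb F_p$, write

$$J_e(f,r)=\big(r,f(r),f'(r),\ldots,f^{(e-1)}(r)\big).$$

**Lemma 9.** *Let $p$ be a prime, let $1\le e\le n\le p$ and $\Delta\ge1$ be integers, and let $\Delta n^2<\tau\le p$. Suppose that $Z\subseteq\mathbb F_p^{e+1}$ and $|Z|<(\Delta+1)^{e+1}$. Then at most $|Z|/(\tau-\Delta n^2)$ polynomials $f$ of degree less than $n$ satisfy $J_e(f,r)\in Z$ for at least $\tau$ values of $r$.*

**Proof.** See Appendix E. ∎

**Proof of Theorem 8.** (i) Let $1\le j\le k$. Clearly $\Phi_j\le(M+1)\Phi_{j-1}$. A $j$-route of an integer $x\ge T$ has $y_1\ge T/k$, and at most $kL/T$ delays are that large. Hence $\Phi_j\le T+1+(kL/T)\Phi_{j-1}$. Taking $T=\sqrt{kL\Phi_{j-1}}$ gives a second bound, $\Phi_j\le3\sqrt{kL\Phi_{j-1}}$.

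Let $s$ be the number of indices $0\le i<k$ with $2^i\lambda<\mu$, so that $\sigma=(2^s-1)\lambda+(k-s)\mu$. Using the first bound for $j\le k-s$ and the second for $j>k-s$, we obtain

$$B^{2^s}<\Phi_k^{2^s}=O\big(L^{2^s-1}M^{k-s}\big)\le B^{2^s-1+\sigma+o(1)}.$$

This forces $\sigma\ge1$.

(ii) Dividing $\mu$ and $\lambda$ by $\sigma$, we may assume here and in (iii) that $\sigma=1$. Put $\delta_j=\min\{\mu,2^{k-j}\lambda\}$ and $\sigma_j=\delta_1+\cdots+\delta_j$, so that $\sigma_0=0$ and $\sigma_k=1$.

We have $\delta_j\le\lambda+\sum_{i>j}\delta_i$. This is clear if some $\delta_i$ with $i>j$ equals $\mu$, and otherwise the right side equals $2^{k-j}\lambda$. Thus

$$\delta_j\le\mu,\qquad\sigma_j+\delta_j\le1+\lambda.\tag{6}$$

The claim follows from (6) and Lemma 2(i) with $\nu_j=(B+1)^{\sigma_j}$.

(iii) For $k=1$, use the delays $1,\ldots,B$. Let $k\ge2$. It suffices to serve the delays in $(B/2,B]$ for large $B$. We can then use separate fibers for the sizes $B,\lfloor B/2\rfloor,\lfloor B/4\rfloor,\ldots$, and one fiber for each of the boundedly many remaining positive delays. This costs a factor $O(\log B)$.

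Divide the arrival times into windows of $B$ slots, and use separate fibers for the even and the odd windows. The packets of a window have left before the next window of the same parity begins. We may therefore consider one window, in which a packet has arrival time $0\le a<B$ and departure time $b<2B$.

*Step 1: the routes.* Let $n=\lceil\sqrt{\log B}\,\rceil$. By Bertrand's postulate, there is a prime $p$ with $(2B)^{1/n}\le p\le2(2B)^{1/n}$. Then $2^{n-2}\le p\le2^{n+2}$ and $2B\le p^n\le2^{n+1}B$. Put $e_j=\lfloor\sigma_jn\rfloor$ and $\delta=\min_j\delta_j$. For large $B$,

$$e_j-e_{j-1}\ge\delta n/2,\qquad p^{e_j}\le2^{O(n)}B^{\sigma_j},\qquad p^{e_j-e_{j-1}}\le2^{O(n)}B^{\delta_j}.\tag{7}$$

For $0\le t<p^n$, let $\hat t\in\mathbb F_p[X]$ have the base-$p$ digits of $t$ as its coefficients. Let $\langle\cdot\rangle$ denote the inverse map. Given $r\in\mathbb F_p$, define

$$z_j=\hat a+\big((\hat b-\hat a)\bmod(X-r)^{e_j}\big),\qquad0\le j\le k.$$

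Then $z_0=\hat a$ and $z_k=\hat b$. On its route with label $r$, the packet is at the switch at the times

$$t_j=\langle z_j\rangle+\sum_{i=1}^jp^{e_i}\quad(0\le j<k),\qquad t_k=b.$$

The difference $z_j-z_{j-1}$ has degree less than $e_j$, so $|\langle z_j\rangle-\langle z_{j-1}\rangle|<p^{e_j}$. For $1\le j<k$, this gives

$$0<t_j-t_{j-1}<2p^{e_j}.\tag{8}$$

Summing (8) and using (7), we get $t_{k-1}-a\le4p^{e_{k-1}}\le B/2$ for large $B$. Since $B/2<b-a\le B$, inequality (8) holds for $j=k$ as well.

*Step 2: the fibers.* A *bank* contains one fiber of delay $d$ for each triple $(r,j,d)$ such that $d=t_j-t_{j-1}$ on some route with label $r$. A packet on that route enters this fiber at time $t_{j-1}$.

Fix $r$ and $j$. The polynomial $z_j-z_{j-1}$ is a multiple of $(X-r)^{e_{j-1}}$ of degree less than $e_j$, so it takes at most $p^{e_j-e_{j-1}}$ values. Each of its coefficients determines the integer difference of the corresponding digits up to two choices. Hence $t_j-t_{j-1}$ takes at most $2^np^{e_j-e_{j-1}}$ values.

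By (6)–(8), a bank has at most $2^{O(n)}B^\mu$ fibers, with total length at most $2^{O(n)}B^{1+\lambda}$.

*Step 3: collisions.* Suppose that distinct packets $(a,b)$ and $(a',b')$ enter the same fiber at the same time. Their routes have the same label $r$ and, for some $j$, the same $t_{j-1}$ and $t_j$. Since $b\ne b'$, we have $j<k$. The routes therefore have the same $z_{j-1}$ and $z_j$.

The polynomial $z_{j-1}$ agrees with $\hat a$ in all degrees from $e_{j-1}$ upward, and $z_j\equiv\hat b\pmod{(X-r)^{e_j}}$. Consequently,

$$\lfloor a/p^{e_{j-1}}\rfloor=\lfloor a'/p^{e_{j-1}}\rfloor,\qquad J_{e_j}(\hat b,r)=J_{e_j}(\widehat{b'},r).\tag{9}$$

*Step 4: the control.* Use $\lfloor\log B\rfloor+1$ banks, and offer an arriving packet to them in order. A bank accepts the packet if one of its $p$ routes avoids all routes already reserved there. It then reserves the first such route. This use of successive copies comes from online matching [17]. A window has at most $B$ packets, so it remains to show that each bank refuses at most half of those offered to it.

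Fix a bank. Each packet it refuses is *blocked at $j$* for some $1\le j<k$, meaning that at least $p/k$ of its routes have a collision on pass $j$. Fix $j$, and group the packets by the value of $\lfloor a/p^{e_{j-1}}\rfloor$. Consider a group from which $P$ packets are offered to the bank. Then $P\le p^{e_{j-1}}$.

Let $Z$ consist of the points $J_{e_j}(\widehat{b'},r')$ for all packets $(a',b')$ of this group that the bank accepts during the window, where $r'$ is the reserved label. Put $\Delta=\lfloor p^{e_{j-1}/e_j}\rfloor$. Then $|Z|\le P<(\Delta+1)^{e_j+1}$. By (7), for large $B$,

$$\Delta n^2\le p^{1-\delta/2}n^2\le p/(2k).$$

By (9), a packet of the group that is blocked at $j$ has $J_{e_j}(\hat b,r)\in Z$ for at least $p/k$ values of $r$. Distinct packets have distinct $\hat b$. Lemma 9 with $\tau=p/k$ therefore bounds the number of these packets by $2kP/p$.

Summing over the groups and over $j$, we see that the bank refuses at most a fraction $2k^2/p$ of the packets offered to it. For large $B$, this is at most $1/2$. ∎

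## V. Conclusion

We studied the total fiber length of optical queues with at most $k\le\log B$ recirculations. For linear compressors, linear decompressors, and 2-to-1 FIFO multiplexers, the minimum is of order $B^{1+1/(2^k-1)}$. For fixed $k$, the $\mathcal C$-transform attains the best leading constant among all routing policies. Almost all of the fiber can be used exactly when $k-\log\log B\to\infty$. For fixed $k$, we also determined the joint exponents of the number and length of the fibers, and showed that arbitrary reordering does not change them.

Two gaps remain. We do not know whether Theorem 5(ii) holds when a packet may reuse a fiber, and in that case Theorem 5 leaves a factor of at most $O(m^2)$. We also do not know whether the overhead $2^{O(\sqrt{\log B})}$ for flexible delay lines can be removed.

## Appendix A: Proof of Lemma 2

(i) Put $N_j=\lceil\nu_j\rceil$. The $j$th part of the list has $n_j=\lfloor(N_j-1)/N_{j-1}\rfloor$ terms, and it is empty exactly when $N_j=N_{j-1}$. A nonempty part starts at $N_{j-1}$, has consecutive ratios at most $2$, and ends at $n_jN_{j-1}\in[N_j/2,N_j)$. The next nonempty part starts at $N_j$. Hence the sequence lies in $\mathcal B_M$, and $N/2\le d_M<N$.

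A remainder below $N_j$ selects at most one term of part $j$, namely the largest that fits. The new remainder is below $N_{j-1}$. Thus each $x<N$ is reduced to zero with at most $k$ terms.

Finally, $n_jN_{j-1}<\nu_j$ and $n_j\le\nu_j/\nu_{j-1}$. The length of part $j$ is $n_jN_{j-1}(n_j+1)/2$, and (2) follows.

(ii) Let $\rho=(2^k/N)^{1/(2^k-1)}\le1$, and take

$$\nu_j=N2^{j-k}\rho^{\,2^{k-j}-1}.$$

This sequence increases from $\nu_0=1$ to $\nu_k=N$. It satisfies $\sum_j\nu_j\le2N$ and $\nu_j^2/\nu_{j-1}=N2^{j-k+1}/\rho$. Substitution in (2) gives $L\le N+2(1-2^{-k})N/\rho$.

## Appendix B: Proof of Lemma 3

Let $1\le x\le B$ and $P\ge1$. Each of the four queues admits traffic containing $P$ packets that arrive in consecutive slots and all have delay $x$. For the multiplexer, send two packets per slot for $x$ slots and one per slot afterward. The $P$ packets are present during at most $P+x$ slots, so together they enter any one fiber at most $P+x$ times.

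(i), (ii) These packets use only fibers with delay at most $x$. If those fibers have total length $S'$, then $Px\le(P+x)S'$. Letting $P\to\infty$ gives $x\le S'$. The choice $x=B$ proves (i). The choice $x=d_i-1$ proves the first claim of (ii), which is trivial for $d_i=1$.

Now add the fibers in increasing order of delay. By the first claim, the running total plus one at most doubles at each step. This proves the second claim.

(iii) The case $x=0$ is trivial. Let $\Lambda$ be the total length of the $h$ longest fibers. By (ii), $\Lambda\le(1-2^{-h})(L+1)$.

Mark the $h$ longest passes of each of the $P$ packets, or all its passes if it has fewer. There are at most $h(P+x)$ marks, and at most $P+x$ of them belong to any one fiber. The marked passes thus have total length at most $(P+x)\Lambda$. Some packet has $y_1+\cdots+y_h\le(1+x/P)\Lambda$. For $P>x\Lambda$, integrality gives $y_1+\cdots+y_h\le\Lambda$.

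## Appendix C: Proof of Lemma 4

(i) If $\sum_{i>h}y_i\ge T$, then $y_i\ge T/2^i$ for some $h<i\le j$. At most $2^iL/T$ elements of $A$ are that large, and $y_1,\ldots,y_i$ are all among them. The sum of the other terms takes at most $\Phi_{j-i}$ values.

(ii) We use induction on $j$, starting from $\Phi_0=1=L\theta_0$. Write $\theta=\theta_j$, so that $\theta_{j-i}=\theta^{2^i}$. Since $L\theta\ge1$, at most $9L\theta$ nonnegative integers lie below $T=8L\theta$. By (i) with $h=0$, the number of other integers with a $j$-route is at most

$$\sum_{i=1}^j\Big(\frac{2^i}{8\theta}\Big)^i18L\theta^{2^i}
\le18L\theta\sum_{i\ge1}2^{\,i^2-3i-(2^i-i-1)}
\le18L\theta\sum_{i\ge1}2^{-i-1}=9L\theta.$$

Here we used $\theta\le1/2$, $2^i\ge i+1$, and $2^i\ge i^2-i+2$.

(iii) Write $\theta=\theta_j$ and $T=L\theta^{4/3}$, and note that $T\ge L^{1/3}\ge1$. Fix one $j$-route for each integer that has one. We discard three classes of integers.

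First, at most $3T$ nonnegative integers lie below $2T$. Second, by (ii), at most $\theta^{-2/3}\Phi_{j-1}\le18T$ integers have $y_1\ge L\theta^{2/3}$. Third, by (i) and (ii), the number with $\sum_{i>1}y_i\ge T$ is at most

$$\sum_{i=2}^j\big(2^i\theta^{-4/3}\big)^i18L\theta^{2^i}
\le18T\sum_{i\ge2}2^{i^2}\theta^{\,2^i-4(i+1)/3}=O(T).$$

The last step holds because the exponents of $\theta$ are nonnegative and the series converges at $\theta=1/2$.

Suppose that $s$ integers remain. Each remaining $x$ satisfies $T\le x-T<y_1<L\theta^{2/3}$, so its first term is one of the elements counted in $L_j$. The numbers $x-T$ are at least $1$ and differ by nonzero integers. The first terms therefore add up to at least $s^2/2$.

On the other hand, an element of $A$ is the first term for at most $\Phi_{j-1}$ integers. Hence $s^2/2\le L_j\Phi_{j-1}$, which proves (iii).

## Appendix D: Proof of Lemma 7

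Put $R=2^j/\log L$. If $R\ge2^h$, there is nothing to prove. Otherwise, for $h<i\le j$, we have $\theta_{j-i}=2^{-2^i/R}\le1/2$ and $L/E\le2^{3i}$. Apply Lemma 4(i) with $T=E$, then Lemma 4(ii), and divide by $E$. This gives

$$1\le\sum_{i=h+1}^j\Big(\frac{2^iL}{E}\Big)^i\frac{18L}{E}\,2^{-2^i/R}
\le\sum_{i=h+1}^j2^{-i}\,2^{13i^2-2^i/R}.$$

Hence $R\ge2^i/(13i^2)$ for some $i=h+1+t$ with $t\ge0$. Since

$$i^2\le(h+1)^2(t+1)^2\le\tfrac94(h+1)^22^t,$$

we conclude that $R\ge2^h/(15(h+1)^2)$.

## Appendix E: Proof of Lemma 9

As $|Z|<(\Delta+1)^{e+1}$, some nonzero polynomial $Q_0(X,Y_0,\ldots,Y_{e-1})$, of degree at most $\Delta$ in each variable, vanishes on $Z$. As long as $Q_i$ involves one of the variables $Y_s$, let $Q_{i+1}$ be its derivative with respect to the one of highest index. These derivatives are nonzero because $\Delta<p$. The sequence ends with a nonzero polynomial in $X$ alone.

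For $\deg f<n$, write $Q_i[f]=Q_i(X,f,f',\ldots,f^{(e-1)})$. Its degree is at most $\Delta(1+e(n-1))\le\Delta n^2$.

Suppose that $J_e(f,r)\in Z$ for at least $\tau$ values of $r$. Then $Q_0[f]$ has more than $\Delta n^2$ roots, so it is zero. There is thus a least $i$ with $Q_{i+1}[f]\ne0$. Call $r$ *good for $f$* if $J_e(f,r)\in Z$ and $Q_{i+1}[f](r)\ne0$. At least $\tau-\Delta n^2$ values of $r$ are good. It suffices to show that the map $(f,r)\mapsto z=J_e(f,r)$ is injective on good pairs.

The point $z$ determines $r$. It also determines $i$, because $Q_0(z)=\cdots=Q_i(z)=0$ and $Q_{i+1}(z)\ne0$. Let $Y_s$ be the variable of highest index in $Q_i$. Differentiating the identity $Q_i[f]=0$ a total of $t\ge1$ times gives

$$Q_{i+1}[f]\,f^{(s+t)}+H_t\big(X,f,\ldots,f^{(s+t-1)}\big)=0,$$

where the polynomial $H_t$ depends only on $Q_i$ and $t$. At $X=r$, the coefficient of $f^{(s+t)}(r)$ is $Q_{i+1}(z)\ne0$. Hence $z$ determines all derivatives of $f$ at $r$, one after another. Since $\deg f<n\le p$, Taylor's formula then determines $f$.

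## References

[1] C.-C. Chou, C.-S. Chang, D.-S. Lee, and J. Cheng, "A necessary and sufficient condition for the construction of 2-to-1 optical FIFO multiplexers by a single crossbar switch and fiber delay lines," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4519–4531, 2006.

[2] C.-S. Chang, J. Cheng, T.-H. Chao, and D.-S. Lee, "Optimal constructions of fault tolerant optical linear compressors and linear decompressors," *IEEE Trans. Commun.*, vol. 57, pp. 1140–1150, 2009.

[3] Y.-T. Chen, J. Cheng, and D.-S. Lee, "Constructions of linear compressors, non-overtaking delay lines, and flexible delay lines for optical packet switching," *IEEE/ACM Trans. Netw.*, vol. 17, pp. 2014–2027, 2009.

[4] C.-S. Chang, Y.-T. Chen, and D.-S. Lee, "Constructions of optical FIFO queues," *IEEE Trans. Inf. Theory*, vol. 52, pp. 2838–2843, 2006.

[5] A. D. Sarwate and V. Anantharam, "Exact emulation of a priority queue with a switch and delay lines," *Queueing Systems*, vol. 53, pp. 115–125, 2006.

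[6] B. Tang, X. Wang, C.-T. Nguyen, B. Ye, and S. Lu, "Construction of subexponential-size optical priority queues with switches and fiber delay lines," arXiv:1904.11759, 2019.

[7] J. Cheng, "Constructions of optical 2-to-1 FIFO multiplexers with a limited number of recirculations," *IEEE Trans. Inf. Theory*, vol. 54, pp. 4040–4052, 2008.

[8] J. Cheng, C.-S. Chang, S.-H. Yang, T.-H. Chao, D.-S. Lee, and C.-M. Lien, "Constructions of optical queues with a limited number of recirculations—Part I: Greedy constructions," arXiv:1004.4070, 2010.

[9] X.-C. Huang and J. Cheng, "Constructions of optical queues with a limited number of recirculations—Part II: Optimal constructions," arXiv:1004.4277, 2010.

[10] J. Ramamirtham and J. Turner, "Time sliced optical burst switching," in *Proc. IEEE INFOCOM*, 2003.

[11] H. Zeineddine, P. He, and G. v. Bochmann, "Optimization analysis of optical time slot interchangers in all-optical network," 2006.

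[12] M. F. Challis and J. P. Robinson, "Some extremal postage stamp bases," *J. Integer Sequences*, vol. 13, Article 10.2.3, 2010.

[13] N. Pippenger, "Sorting and selecting in rounds," *SIAM J. Comput.*, vol. 16, 1987.

[14] P. Feldman, J. Friedman, and N. Pippenger, "Wide-sense nonblocking networks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[15] A. Wigderson and D. Zuckerman, "Expanders that beat the eigenvalue bound: Explicit construction and applications," *Combinatorica*, vol. 19, 1999.

[16] I. Kalev and A. Ta-Shma, "Unbalanced expanders from multiplicity codes," in *Proc. APPROX/RANDOM*, 2022.

[17] D. Musatov, A. Romashchenko, and A. Shen, "Variations on Muchnik's conditional complexity theorem," *Theory Comput. Syst.*, vol. 49, 2011.
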